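# Laplace estimation for $\sqrt[3]{n}$–consistent estimators in growing dimension: asymptotic normality up to the threshold $d^{1/6}n^{1/3}$

Claude

*Autonomous unpublished manuscript*

We extend the normal limit theorem of Jun, Pinkse, and Wan (2015) for Laplace estimators in cube–root problems to parameters whose dimension $d$ grows with the sample size $n$. We assume a bounded criterion, smoothness and identification conditions that hold uniformly in $d$, and a fourth moment bound that is automatic for fixed $d$. No entropy condition or rotation invariance is needed. For fixed $d$, the known normal limit applies to input parameters $\alpha_n=o(n^{1/3})$. We show that if $d\to\infty$ and $\alpha_n$ is large enough relative to $d$ and $\log n$, then every linear contrast is asymptotically normal, with the same variance formula, for $\alpha_n$ up to a small multiple of $d^{1/6}n^{1/3}$. This limit fails for some coordinate when $\alpha_n$ lies between a large multiple of $d^{1/6}n^{1/3}$ and $\sqrt n$, provided that $d\le n/\log^6n$. Under third order smoothness, each coefficient is estimated at the fixed–dimension rate $n^{2/5}$ as long as $d=o(n^{2/5})$. The results cover maximum score models with discrete or heavy–tailed regressors.

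Keywords and Phrases: Laplace Estimation; Cube–Root Asymptotics; Many Regressors; Stein's Method.
JEL Classification Codes: C13; C14.

## 1. Motivation

This paper derives a limit distribution for the classical Laplace estimator in cube–root problems with many parameters. Let $\xi_1,\dots,\xi_n$ be i.i.d. and let $\tilde L_n(\theta)=n^{-1}\sum_i\tilde g(\xi_i;\theta)$, where $\tilde g$ is discontinuous in $\theta\in\mathbb R^d$, as it is for the maximum score estimator of Manski (1975). For fixed $d$ the maximizer of $\tilde L_n$ converges at the rate $\sqrt[3]n$ (Kim and Pollard, 1990). Building on Chernozhukov and Hong (2003), Jun, Pinkse, and Wan (2015, henceforth JPW) replace it with the quasi–posterior mean

$$
\hat\theta=\frac{\int\theta\,\pi(\theta)\exp\{\alpha_n^2\tilde L_n(\theta)\}d\theta}{\int\pi(\theta)\exp\{\alpha_n^2\tilde L_n(\theta)\}d\theta}.\tag{1}
$$

Their theorem 1 describes three cases. If $\alpha_n=o(\sqrt[3]n)$ then $\hat\theta$ is, apart from a bias, approximately normal with variance $(\alpha_n/n)\mathscr V$ for an explicit matrix $\mathscr V$. If $\alpha_n$ is of order $\sqrt[3]n$ then the limit is a ratio of integrals of a Gaussian process. For larger $\alpha_n$ it is the Kim–Pollard limit.

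We let $d$ grow. Under the assumptions of section 3, which include boundedness of the criterion and a fourth moment condition, we obtain three results.

First, the normal case becomes larger. If $d\to\infty$ then the normal approximation with variance $(\alpha_n/n)\mathscr V$ holds for every contrast as long as $\alpha_n\le c_0d^{1/6}n^{1/3}$. This range includes choices of $\alpha_n$ that give either of the two nonstandard limits for fixed $d$. We also need a lower bound on $\alpha_n$, which under Lipschitz smoothness is $d+\sqrt{\log n}=o(\alpha_n)$.

Second, the upper bound is sharp up to its constant. If $C_0d^{1/6}n^{1/3}\le\alpha_n\le\sqrt n$ and $d\le n/\log^6n$ then the approximation fails for some coordinate.

Third, with three derivatives each coefficient is estimated at the rate $n^{2/5}$ that JPW obtain for fixed $d$, whenever $d=o(n^{2/5})$. Their bias formula remains valid too.

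There is related work on binary choice with many regressors. Mukherjee, Banerjee, and Ritov (2021) show that the maximum score estimator converges at the rate $(d/n)^{1/3}$ up to a logarithm and that a grid version attains that rate exactly. They leave inference open. Feng, Ning, and Zhao (2022) obtain rates under sparsity. Chen, Jing, Liu, and Zhang (2024) study normal limits for versions of the smoothed estimator of Horowitz (1992), allowing the dimension to diverge with sub–Gaussian regressors. Their objective function is differentiable. Belloni and Chernozhukov (2009) treat quasi–posteriors of growing dimension whose logarithm is asymptotically quadratic. In our problem the deviation from a quadratic can diverge. We are not aware of an earlier limit distribution for (1) in a cube–root problem of growing dimension.

Several ideas in the proof come from statistical physics. A Gaussian idealization of (1) is known there as a particle in a random potential. Its isotropic version and the phase transition in it are studied by Fyodorov and Sommers (2007) and Klimovsky (2012). The cancellation in lemma B.6 is a form of the statistical tilt symmetry of Schulz, Villain, Brézin, and Orland (1988). Leaving out one observation is the cavity method (Talagrand, 2011), which Sáenz and Sur (2026) apply to posteriors in generalized linear models. Chatterjee (2010) uses Stein's method for spin glasses. What we add is a dimension–free bound on the Fisher information of the difference of two quasi–posterior draws. It requires neither Gaussian noise nor isotropy.

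We consider only what JPW call the $\theta$ class of estimators. We do not derive a limit distribution above the threshold, and our constants $c_0$ and $C_0$ do not coincide.

Section 2 gives the intuition and section 3 states the main theorem. Section 4 concerns inference and section 5 applications. Proofs are in the appendices.

## 2. Sketch

This section is informal, and the proofs do not rely on it. Suppose that the population objective function has Hessian $-I$ at its maximizer $\theta_0$, and substitute $t=\alpha_n(\theta-\theta_0)$. The quasi–posterior then behaves like

$$
\mu(t)\propto\exp\{\beta\,\mathbb G(t)-\|t\|^2/2\},\qquad\beta^2=\alpha_n^3/n,
$$

where $\mathbb G$ is Gaussian and $\mathbb E\{\mathbb G(t)-\mathbb G(s)\}^2=\rho_0(t-s)\asymp\|t-s\|$. JPW obtain normality by linearizing $\exp(\beta\mathbb G)$. A typical $t$ has length $\sqrt d$, so the variance of $\beta\mathbb G(t)$ is of order $\epsilon^2d$, where $\epsilon^2=\beta^2/\sqrt d$. Linearization therefore calls for $\epsilon^2d\to0$. We allow $\epsilon$ to be a small constant.

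Let $t_1,t_2$ be independent draws from $\mu$ and let $u=(t_1-t_2)/\sqrt2$. Write $\sqrt d\,\partial\rho_0(u)=Mu+R(u)$, where $Mu$ is the best linear approximation under $N(0,I)$. If $W$ is the standardized contrast of the mean of $\mu$ in direction $v$, integration by parts gives

$$
\mathbb E\{WF(W)\}=\mathbb E\Big[F'(W)\,\frac{v^\intercal\{Mu+R(u)\}\,v^\intercal u}{v^\intercal Mv}\Big].\tag{2}
$$

So $W$ is nearly normal if the average of the fraction, given the data, is nearly one.

A second integration by parts expresses the score of the law of $u$, relative to $N(0,I)$, in terms of $\partial\rho_0$. The linear part $M$ cancels, so the relative Fisher information $\mathscr I$ of $u$ satisfies $\mathscr I\le C\epsilon^4\mathbb E\|R(u)\|^2$. We prove separately that $\mathbb E\|R(u)\|^2\le C(1+\mathscr I)$ with $C$ free of $d$. For small $\epsilon$ the two inequalities bound $\mathscr I$. Each single direction carries only a vanishing part of $R$ when $d\to\infty$, and this is enough for (2).

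## 3. Main result

The dimension $d$, the distribution of $\xi_i$, the jointly measurable function $\tilde g$, the Borel set $\Theta\subset\mathbb R^d$, the point $\theta_0$, and the quasi prior $\pi$ may all depend on $n$. Let

$$
g_i(\theta)=\tilde g(\xi_i;\theta)-\tilde g(\xi_i;\theta_0),\qquad Q(\theta)=\mathbb Eg_1(\theta),\qquad\rho(\theta,\theta')=\mathbb E\{g_1(\theta)-g_1(\theta')\}^2.
$$

We write $\partial,\partial^2,\partial^3$ for derivatives and use Euclidean and operator norms.

Fix a constant $\kappa\ge1$ and a continuous, increasing, concave function $\omega$ with $\omega(0)=0$ and $\omega(r)\ge r$. Neither depends on $n$. Let $\mathfrak N=\{\theta:\|\theta-\theta_0\|\le1/\kappa\}$.

**Assumption.**

A. $\mathfrak N\subset\Theta$, and every $\theta\in\Theta$ satisfies $\|\theta-\theta_0\|\le\kappa$ and $Q(\theta)\le-\|\theta-\theta_0\|^2/\kappa$;

B. $Q$ is twice continuously differentiable on $\mathfrak N$, the matrix $V=-\partial^2Q(\theta_0)$ has $\|V\|\le\kappa$, and $\|\partial^2Q(\theta)+V\|\le\omega(\|\theta-\theta_0\|)$ on $\mathfrak N$;

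C. $\pi$ vanishes outside $\Theta$ and $0\le\pi\le e^{\kappa d}\pi(\theta_0)$; on $\mathfrak N$, $\pi$ is positive and $\log\pi$ has two continuous derivatives, each of norm at most $\kappa d$;

D. $|g_1(\theta)|\le\kappa$ and $\mathbb E|g_1(\theta)-g_1(\theta')|\le\kappa\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$;

E. for some finite measure $\Lambda$ on the unit sphere, $\rho_0(u)=\int|x^\intercal u|\Lambda(dx)$, and almost all $(\theta,\theta')\in\mathfrak N^2$,
$$
\|\partial_\theta\rho(\theta,\theta')-\partial\rho_0(\theta-\theta')\|\le\omega(\|\theta-\theta_0\|+\|\theta'-\theta_0\|);
$$

F. for all unit vectors $v$, $\rho_0(v)\ge1/\kappa$ and $\int(x^\intercal v)^4\Lambda(dx)\le\kappa d^{-3/2}$;

G. $Q$ is three times continuously differentiable on $\mathfrak N$ with $\|\partial^3Q\|\le\kappa$, and $\partial^3Q$ is continuous at $\theta_0$ uniformly in $n$. □

Assumption D makes $\rho$ Lipschitz, so the derivatives in assumption E exist almost everywhere. Assumption E is a differentiated version of the condition that defines the covariance kernel $H$ in JPW. It gives $H(t,s)=\{\rho_0(t)+\rho_0(s)-\rho_0(t-s)\}/2$. The second half of assumption F is automatic for a fixed model. In regression problems it follows from bounded fourth moments and a mild lower bound on the length of the regressor vector. Assumption G is used only for the bias expansion.

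Let $\phi_V$ be the $N(0,V^{-1})$ density and let $\varpi=3.14159\ldots$. The variance matrix of JPW is

$$
\mathscr V=\iint ts^\intercal H(t,s)\phi_V(t)\phi_V(s)\,dt\,ds=\frac1{2\sqrt\varpi}\,V^{-1}\int\frac{xx^\intercal}{\sqrt{x^\intercal V^{-1}x}}\,\Lambda(dx)\,V^{-1}.\tag{3}
$$

Appendix A proves the second equality and shows that all eigenvalues of $\mathscr V$ are of exact order $d^{-1/2}$. Let $\bar\theta$ be the nonrandom vector obtained by replacing $\tilde L_n$ with $Q$ in (1).

**Theorem 1.** *Let assumptions A to F hold. There are constants $0<c_0<C_0<\infty$ and $C<\infty$, depending only on $\kappa$ and $\omega$, with the following properties.*

*(i) Suppose that*

$$
\sqrt d\,\omega(\sqrt d/\alpha_n)\to0,\qquad\alpha_n^2/\log n\to\infty,\qquad\alpha_n\le c_0d^{1/6}n^{1/3},\tag{4}
$$

*and that either $d\to\infty$ or $\alpha_n=o(d^{1/6}n^{1/3})$. Then for every nonrandom sequence of unit vectors $v$,*

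$$
W_n=\sqrt{\frac n{\alpha_n}}\;\frac{v^\intercal(\hat\theta-\bar\theta)}{\sqrt{v^\intercal\mathscr Vv}}\xrightarrow{d}N(0,1)\qquad\text{and}\qquad\mathbb EW_n^2\to1.\tag{5}
$$

*(ii) Suppose that $C_0d^{1/6}n^{1/3}\le\alpha_n\le\sqrt n$ and $d\le n/\log^6n$. Then $\mathbb E\|\hat\theta-\theta_0\|^2\le C(d/n)^{2/3}$ for all large $n$. Further, there is a sequence of coordinate vectors $v$ for which $W_n$ does not converge to $N(0,1)$, whatever nonrandom vector is used in place of $\bar\theta$.*

*(iii) Under (4), $\|\bar\theta-\theta_0\|\le C(\sqrt d/\alpha_n)\,\omega(\sqrt d/\alpha_n)$ for all large $n$. If assumption G also holds then*

$$
\Big\|\bar\theta-\theta_0-\frac b{\alpha_n^2}\Big\|=o\Big(\frac d{\alpha_n^2}\Big),\qquad b=V^{-1}\,\partial\log\frac{\pi}{\sqrt{\det(-\partial^2Q)}}\,(\theta_0).\tag{6}
$$

*Proof.* See appendices B, C, and D, respectively. □

For a fixed model, part (i) gives the normal limit in part (iii) of theorem 1 of JPW. It dispenses with their entropy condition and with polynomial growth of $\alpha_n$, and it adds convergence of second moments. On the other hand, assumptions C to E are stronger than their counterparts in JPW.

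For $d\to\infty$, take $\omega(r)=\kappa r$ and $d=o(\sqrt[3]n)$ as an example. Part (i) then covers $\alpha_n=c\sqrt[3]n$ for every $c>0$, and all larger values up to $c_0d^{1/6}n^{1/3}$. The variance formula needs no correction even at the upper end of this range.

By (6), the Jeffreys–like prior $\pi\propto\sqrt{\det(-\partial^2Q)}$ proposed by JPW still removes the leading bias, provided that it satisfies assumption C. Expansions like (6) are known for smooth posteriors of growing dimension (Katsevich, 2023).

## 4. Inference

The quantity $h=\sqrt d/\alpha_n$ acts as a bandwidth. When $\omega$ is linear, a contrast has standard deviation of order $(nh)^{-1/2}$ and bias $O(h^2)$, whatever the dimension. The upper bound in (4) requires $h$ to be at least a constant times $(d/n)^{1/3}$.

**Theorem 2.** *Let assumptions A to F hold with $\omega(r)=\kappa r$, let $d=o(n^{2/5})$, and let $v$ be any nonrandom sequence of unit vectors.*

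*(i) If assumption G holds and $\alpha_n=c_\alpha^2\sqrt d\,n^{1/5}$ for a constant $c_\alpha>0$ then*

$$
\frac{n^{2/5}v^\intercal(\hat\theta-\theta_0)-v^\intercal b/(c_\alpha^4d)}{c_\alpha(\sqrt d\,v^\intercal\mathscr Vv)^{1/2}}\xrightarrow{d}N(0,1).
$$

*Here $\|b\|/d$ is bounded, and the denominator is bounded away from zero and infinity.*

*(ii) If $\sqrt d\,n^{1/5}=o(\alpha_n)$ and $\alpha_n=o(d^{1/6}n^{1/3})$ then (5) holds with $\theta_0$ in place of $\bar\theta$. Further, fix $k\ge2$ and compute (1) on each of $k$ disjoint groups of $\lfloor n/k\rfloor$ observations. The one–sample $t$–statistic of the $k$ contrasts, centered at $v^\intercal\theta_0$, converges in distribution to Student's $t_{k-1}$.*

*Proof.* See appendix D. □

The range of $\alpha_n$ in part (ii) is nonempty exactly when $d=o(n^{2/5})$. The grouping device is that of Ibragimov and Müller (2010). It yields confidence intervals without estimates of $V$ or $H$.

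## 5. Applications

Consider criteria of the form

$$
\tilde g(\xi;\theta)=s\,\mathbb 1(z^\intercal\theta\ge a),\qquad\xi=(s,a,z),\quad|s|\le1.
$$

The choice $s=2y-1$ for a binary outcome $y$ gives maximum score. Other weights give weighted classification rules and, for $z=1$, inverse regression with a bounded response.

Suppose that $\zeta=a-z^\intercal\theta_0$ has a conditional density $f(\cdot|z)$, and let $f_j(r,z)=\mathbb E(s^j|\zeta=r,z)f(r|z)$ for $j=1,2$. Primes denote derivatives in $r$.

**Theorem 3.** *Suppose that, for a constant $\tilde\kappa$ not depending on $n$,*

*(a) $\Theta$ lies between the balls about $\theta_0$ of radii $1/\tilde\kappa$ and $\tilde\kappa$, and $rf_1(r,z)\le0$ for all $r,z$;*

*(b) $f_1''$ is continuous in $r$, and $f$, $|f_1'|$, $|f_1''|$, $|f_2'|$ are bounded by $\tilde\kappa$;*

*(c) the eigenvalues of $V=-\mathbb E\{zz^\intercal f_1'(0,z)\}$ and of $\mathbb E\{zz^\intercal f_2(0,z)\}$ are at least $1/\tilde\kappa$;*

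*(d) $\mathbb E(v^\intercal z)^4\le\tilde\kappa$ for all unit vectors $v$, and $\mathbb P(\|z\|^2<d/\tilde\kappa)\le\tilde\kappa/d^2$.*

*Then assumptions A, B, D, E, and F hold for some $\kappa$ with $\omega(r)=\kappa r$, and*

$$
\mathscr V=\frac1{2\sqrt\varpi}\,V^{-1}\,\mathbb E\Big\{\frac{zz^\intercal f_2(0,z)}{\sqrt{z^\intercal V^{-1}z}}\mathbb 1(z\ne0)\Big\}V^{-1}.
$$

*If $f_1''$ is continuous at $r=0$ uniformly in $z$ and $n$ then assumption G holds as well.*

*Proof.* See appendix E. □

A flat prior on $\Theta$ satisfies assumption C. For maximum score, the sign condition in (a) is the usual conditional median restriction, so heteroskedasticity is allowed. Condition (d) holds, for instance, if $z$ consists of a constant and independent standardized regressors with bounded fourth moments. These regressors can be discrete.

Some condition like the second half of (d) is needed. Suppose that $z$ equals the first coordinate vector with probability one half and is orthogonal to it otherwise, and that $\pi$ is flat on the product of an interval and a ball. The first coordinate of $\hat\theta$ is then a one–dimensional Laplace estimator. Its threshold is $\sqrt[3]n$ however large $d$ is.

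## Appendix A. Notation and Comments

Below, $C$ denotes positive constants that depend only on $\kappa$ and $\omega$ and may change from one occurrence to the next. Statements hold for all large $n$. We write $\alpha=\alpha_n$, $L_n=n^{-1}\sum_ig_i$, and $S_n=L_n-Q$. For a density or measure $\mu$ we write $\mu(f)$ for the integral of $f$. The standard normal law on $\mathbb R^d$ is $\gamma$. Concavity gives $\omega(cr)\le(1+c)\omega(r)$.

By assumption A, $\partial Q(\theta_0)=0$ and $V\ge2I/\kappa$. The reparametrization $\theta\mapsto V^{1/2}(\theta-\theta_0)$ preserves the assumptions after multiplying $\kappa$ and $\omega$ by constants. The new $\Lambda$ is the image of $\|V^{-1/2}x\|\Lambda(dx)$ under $x\mapsto V^{-1/2}x/\|V^{-1/2}x\|$. Since $\hat\theta,\bar\theta,\mathscr V,b$ are equivariant, we take $\theta_0=0$ and $V=I$ in appendices A to D.

By assumption D, $\rho$ is $4\kappa^2$–Lipschitz in each argument. Since $\partial\rho_0$ is homogeneous of degree zero, assumption E gives $\|\partial\rho_0\|\le C$. Hence $\rho_0(u)\asymp\|u\|$ by assumption F, and the total mass of $\Lambda$ is $|\Lambda|=\sqrt{\varpi/2}\,\gamma(\rho_0)\asymp\sqrt d$. Let $x,x'$ be independent with law $\Lambda/|\Lambda|$. For unit vectors $w$, assumption F and Jensen's inequality give

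$$
\mathbb E(x^\intercal w)^2\asymp1/d,\qquad\mathbb E(x^\intercal w)^4\le C/d^2,\qquad\mathbb E(x^\intercal x')^4\le C/d^2.\tag{7}
$$

Let $\psi(y)=\operatorname{sgn}(y)-\sqrt{2/\varpi}\,y$. Almost everywhere,

$$
J(u):=\sqrt d\,\partial\rho_0(u)=Mu+R(u),\qquad M=\sqrt{\frac{2d}\varpi}\int xx^\intercal d\Lambda,\qquad R(u)=\sqrt d\int x\,\psi(x^\intercal u)\,d\Lambda.
$$

The function $J$ is odd, $\int R(u)u^\intercal d\gamma=0$, and by (7) the eigenvalues of $M$ lie in $[1/C,C]$. Substituting $t,s=(u'\pm u)/\sqrt2$ in the double integral in (3) gives

$$
\mathscr V=2^{-3/2}\int(uu^\intercal-I)\rho_0(u)\,d\gamma=M/\sqrt{8d}.
$$

This proves (3) and the statement about eigenvalues that follows it.

We use four standard facts. Let $\mathscr H$ be the Sobolev space of functions with $\int(f^2+\|\partial f\|^2)d\gamma<\infty$.

**(F1)** If $\gamma(f^2)=1$ then $\int f^2\log f^2d\gamma\le2\int\|\partial f\|^2d\gamma$. If $Y$ is 1–Lipschitz then $\gamma\{|Y-\gamma(Y)|>y\}\le2e^{-y^2/2}$ (Ledoux, 2001).

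**(F2)** If $\mu_0$ is a probability density and $\log\mu_0+\|t\|^2/4$ is concave, then the squared quadratic Wasserstein distance between $\mu_0$ and any probability density $\mu$ is at most $4\int\mu\log(\mu/\mu_0)$ (Bobkov and Ledoux, 2000).

**(F3)** If $\varphi:\mathbb R\to\mathbb R$ is bounded and has mean zero under $N(0,1)$, then $\Phi(y)=e^{y^2/2}\int_y^\infty\varphi(r)e^{-r^2/2}dr$ solves $y\Phi-\Phi'=\varphi$, and $|\Phi|,|\Phi'|\le2\sup|\varphi|$ (Chen, Goldstein, and Shao, 2011, lemma 2.4).

**(F4)** If $\varphi$ has orthonormal Hermite coefficients $c_l$ and $Z,Z'$ are jointly standard normal with correlation $r$, then $\mathbb E\varphi(Z)\varphi(Z')=\sum_lc_l^2r^l$. On polynomials of a given degree, the $\mathbb L^1(\gamma)$ and $\mathbb L^2(\gamma)$ norms are equivalent with constants free of $d$ (Janson, 1997).

## Appendix B. Part (i) of theorem 1

Let

$$
h=\frac{\sqrt d}\alpha,\qquad\lambda=\frac{\alpha^2}n,\qquad\beta^2=\frac{\alpha^3}n,\qquad\epsilon^2=\frac{\beta^2}{\sqrt d},\qquad\delta=\sqrt d\,\omega(h).
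$$

We assume (4) with $c_0\le1$, so that $\epsilon^2\le c_0^3\le1$. The constants $C$ do not depend on $c_0$. Note that

$$
\lambda=\epsilon^2h,\qquad h\sqrt d=d/\alpha\le\delta\to0.\tag{8}
$$

Thus $d,\alpha,1/\epsilon,1/\delta$ are bounded by powers of $n$. We call a quantity *negligible* if it is $O(n^{-j})$ for every $j$. By (4), $\exp(Cd-\alpha^2/C)$ is negligible.

Fix $0<r_0<1/\kappa$ with $\omega(r_0)\le1/4$. Let $\mathscr T=\{t:\|t\|<r_0\alpha\}$ and

$$
\chi(t)=\min\{1,(2-2\|t\|/(r_0\alpha))_+\}^2,\qquad\pi^*(t)=\chi(t)\pi(t/\alpha),\qquad G_i(t)=g_i(t/\alpha).
$$

Define probability densities on $\mathscr T$ by

$$
\mu\propto\pi^*\exp\Big(\lambda\sum_{i\le n}G_i\Big),\qquad\mu_-\propto\pi^*\exp\Big(\lambda\sum_{i<n}G_i\Big),\qquad\mu_0(t)\propto\pi^*(t)\exp\{\alpha^2Q(t/\alpha)\},
$$

with means $m,m_-,m_0$. Since $G_n$ is bounded,

$$
\mu(t)/\mu_-(t)=1+\lambda\{G_n(t)-\mu_-(G_n)\}+O(\lambda^2),\tag{9}
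$$

uniformly in $t$ and the data. Finally, let

$$
\sigma^2=\beta^2v^\intercal\mathscr Vv=\frac{\epsilon^2v^\intercal Mv}{\sqrt8}\asymp\epsilon^2,\qquad W=\frac{v^\intercal(m-m_0)}\sigma,\qquad W_-=\frac{v^\intercal(m_--m_0)}\sigma,
$$

and let $\varsigma^2$ be the variance of $v^\intercal t$ under $\mu_-$.

**Lemma B.1.** *(a) Under each of the densities $\mu_0$, $\mathbb E\mu$, $\mathbb E\mu_-$, the mean of $\|t\|^4$ is at most $Cd^2$ and the mean of $\|\partial\log\chi\|^2$ is negligible. (b) $\mathbb E\|\alpha\hat\theta-m\|^2$ and $\|\alpha\bar\theta-m_0\|$ are negligible. (c) The divergence $\mathscr K=\int\mu\log(\mu/\mu_0)$ satisfies $\mathbb Ee^{\mathscr K}\le\exp(C\epsilon^2d)$.*

*Proof.* Let $\ell(t)=\pi(t/\alpha)\exp\{\alpha^2Q(t/\alpha)\}/\pi(0)$, which is at most $\exp(\kappa d-\|t\|^2/\kappa)$. The ball $\|t\|\le\sqrt d$ has volume at least one. On it, $\chi=1$ and $\ell\ge e^{-Cd}$ by assumptions B and C. Hence

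$$
\int\chi\ell\ge e^{-Cd},\qquad\mu_0(t)\le\chi(t)\exp(Cd-\|t\|^2/C).\tag{10}
$$

A probability density with such a bound integrates $\exp(\|t\|^2/C)$ to at most $e^{Cd}$, for a larger $C$. Moreover, $\chi\|\partial\log\chi\|^2$ is bounded and vanishes for $\|t\|<r_0\alpha/2$. This gives (a) for $\mu_0$.

Let $X(t)=\alpha^2S_n(t/\alpha)-\int\alpha^2S_n(s/\alpha)\mu_0(s)ds$. Jensen's inequality gives $\mu_0(e^X)\ge1$, so $\mu\le\mu_0e^X$. Likewise, the quasi–posterior $\tilde\mu$ defined without the factor $\chi$ is at most $\ell e^X/\int\chi\ell$. By assumption D, $X(t)/\lambda$ is a sum of $n$ independent centered variables, each bounded by $C$ and with variance at most $C(\|t\|+\sqrt d)/\alpha$. Since $\lambda\le1$ and $n\lambda^2/\alpha=\epsilon^2\sqrt d$,

$$
\mathbb Ee^{jX(t)}\le\exp\{C\epsilon^2\sqrt d(\|t\|+\sqrt d)\},\qquad j=1,2.\tag{11}
$$

So $\mathbb E\mu$ obeys the density bound in (10), and by (9) so does $\mathbb E\mu_-$. This completes (a).

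Similarly $\mathbb E\tilde\mu(t)\le\exp(Cd-\|t\|^2/C)$, so $\mathbb E\tilde\mu(1-\chi)$ is negligible. Since $\mu\propto\chi\tilde\mu$, the means of $\mu$ and $\tilde\mu$ differ by at most $2\kappa\alpha\,\tilde\mu(1-\chi)$. The same argument applies to $\mu_0$, which proves (b).

For (c), Jensen's inequality gives $e^{\mathscr K}\le\int\mu^2/\mu_0\le\mu_0(e^{2X})$. By (11), Jensen's inequality for the power $\epsilon^2\le1$, and (10),

$$
\mathbb Ee^{\mathscr K}\le\Big[\int\exp\{C\sqrt d(\|t\|+\sqrt d)\}\mu_0(t)dt\Big]^{\epsilon^2}\le\exp(C\epsilon^2d).\qquad\square
$$

On $\mathscr T$ write $\partial\log\mu_0(t)=-t+D(t)+\partial\log\chi(t)$, where

$$
D(t)=t+\alpha(\partial Q)(t/\alpha)+\alpha^{-1}(\partial\log\pi)(t/\alpha).
$$

**Lemma B.2.** *We have $\|D(t)\|\le C\delta(1+\|t\|^2/d)$, the vector $m_0-\mu_0(D)$ is negligible, and $\mathbb E\|\mu_-(D)-\mu_0(D)\|^2\le C\epsilon^2\delta^2$.*

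*Proof.* Assumptions B and C give $\|D(0)\|\le C\delta$ and $\|\partial D(t)\|\le C\omega(h)(1+\|t\|/\sqrt d)$, which imply the first claim. The second follows from $\int\partial\mu_0=0$ and B.1(a).

The function $\chi$ is log–concave, and $\partial^2\log\ell\le-I/2$ on $\mathscr T$. By (F2) there is a coupling of $t\sim\mu$ and $s\sim\mu_0$ under which $\|t-s\|^2$ has mean at most $4\mathscr K$. Since

$$
\|D(t)-D(s)\|\le C\omega(h)\{1+(\|s\|+\|t-s\|)/\sqrt d\}\|t-s\|,
$$

we obtain $\|\mu(D)-\mu_0(D)\|^2\le C\omega(h)^2(\mathscr K+\mathscr K^2/d)$.

If $\mathscr K\ge0$ and $\mathbb Ee^{\mathscr K}\le e^y$ then $\mathbb E\mathscr K\le y$ and $\mathbb E\mathscr K^2\le6(y+y^2)$. For $y\le1$ the latter follows from $\mathscr K^2\le2(e^{\mathscr K}-1)$, and for $y>1$ from $\mathbb P(\mathscr K>y+r)\le e^{-r}$. Thus B.1(c) gives $\mathbb E\|\mu(D)-\mu_0(D)\|^2\le C\epsilon^2\delta^2$. Finally, (9) gives $\|\mu_-(D)-\mu(D)\|\le C\lambda\mu(\|D\|)$, whose second moment is at most $C\lambda^2\delta^2\le C\epsilon^2\delta^2$. □

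Let $K(t,s)=(\partial_\theta\rho)(t/\alpha,s/\alpha)$. Then $\|K\|\le C$, and by assumption E, almost everywhere on $\mathscr T^2$,

$$
\big\|\beta^2K(t,s)-\epsilon^2J\{(t-s)/\sqrt2\}\big\|\le\epsilon^2\delta\{1+(\|t\|+\|s\|)/\sqrt d\}.\tag{12}
$$

The next lemma takes the place of Gaussian integration by parts. It differentiates only expectations, so $g_i$ can be discontinuous.

**Lemma B.3.** *Let $1\le k\le4$, let $F$ be twice differentiable with $|F(0)|,|F'|,|F''|\le1$, and let $q(t_1,\dots,t_k)=\mathbb E\{F(W)\prod_j\mu(t_j)\}$. Then $q$ is Lipschitz on $\mathbb R^{dk}$, and almost everywhere on $\mathscr T^k$,*

$$
\partial_{t_1}q=q\,\partial\log\pi^*(t_1)+\mathbb E\Big[\{F(W_-)\Gamma_1-F'(W_-)\Gamma_2\}\prod_j\mu_-(t_j)\Big]+\Gamma_3,\tag{13}
$$

*where*

$$
\begin{aligned}
\Gamma_1&=\alpha(\partial Q)(t_1/\alpha)-\frac{\beta^2}2\Big\{\sum_{j=2}^kK(t_1,t_j)-k\int K(t_1,s)\mu_-(s)ds\Big\},\\
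\Gamma_2&=\frac{\beta^2}{2\sigma}\int K(t_1,s)\,v^\intercal(s-m_-)\,\mu_-(s)ds,\\
\|\Gamma_3\|&\le C\epsilon^2\delta\;\mathbb E\Big\{(1+|W_-|+\varsigma^2)\prod_j\mu_-(t_j)\Big\}.
\end{aligned}
$$

*If $F\equiv1$ then the factor $1+|W_-|+\varsigma^2$ can be dropped.*

*Proof.* For fixed $n$, $F(W)$ and $\mu/\pi^*$ are bounded and $\pi^*$ is Lipschitz. So $q$ is Lipschitz by assumption D.

Fix a point at which $q$ and $\pi^*$ are differentiable, the $K(t_1,t_j)$ exist for $j\ge2$, and $K(t_1,s)$ exists for almost all $s$. Almost every point has these properties. For a unit vector $w$ and small $\tau>0$ let $\Delta_i=G_i(t_1+\tau w)-G_i(t_1)$, so that $\mathbb E|\Delta_i|\le\kappa\tau/\alpha$.

Moving $t_1$ to $t_1+\tau w$ multiplies $\mu(t_1)/\pi^*(t_1)$ by $\prod_ie^{\lambda\Delta_i}$. By independence, $\prod_ie^{\lambda\Delta_i}-1-\sum_i(e^{\lambda\Delta_i}-1)$ has first absolute moment $O(\tau^2)$ for fixed $n$. By symmetry in the observations,

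$$
w^\intercal\{\partial_{t_1}q-q\,\partial\log\pi^*(t_1)\}=\lim_{\tau\downarrow0}\frac n\tau\,\mathbb E\Big\{(e^{\lambda\Delta_n}-1)F(W)\prod_j\mu(t_j)\Big\}.\tag{14}
$$

Let $Y=\int v^\intercal(s-m_-)G_n(s)\mu_-(s)ds$. Since $\sigma(W-W_-)=\int v^\intercal(s-m_-)\{\mu(s)-\mu_-(s)\}ds$, equation (9) gives

$$
W-W_-=\lambda Y/\sigma+O(\lambda^2\varsigma/\sigma),\qquad|Y|\le C\varsigma.\tag{15}
$$

So the variable in braces on the right hand side of (14) equals $\lambda\Delta_n\prod_j\mu_-(t_j)$ times

$$
F(W_-)\Big[1+\frac{\lambda\Delta_n}2+\lambda\sum_j\{G_n(t_j)-\mu_-(G_n)\}\Big]+F'(W_-)\frac{\lambda Y}\sigma+O\Big[\lambda^2\Big\{|F(W_-)|+\frac\varsigma\sigma+\frac{\varsigma^2}{\sigma^2}\Big\}\Big].\tag{16}
$$

For $F\equiv1$ the remainder is $O(\lambda^2)$.

We now integrate over $\xi_n$, which is independent of $\mu_-$. We have $\mathbb E\Delta_n/\tau\to w^\intercal(\partial Q)(t_1/\alpha)/\alpha$ and, for every $s$,

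$$
2\,\mathbb E[\Delta_n\{G_n(s)-G_n(t_1)\}]=\mathbb E\Delta_n^2-\Big\{\rho\Big(\frac{t_1+\tau w}\alpha,\frac s\alpha\Big)-\rho\Big(\frac{t_1}\alpha,\frac s\alpha\Big)\Big\}.\tag{17}
$$

The sum in (16) equals

$$
\sum_{j\ge2}\{G_n(t_j)-G_n(t_1)\}-k\int\{G_n(s)-G_n(t_1)\}\mu_-(s)ds.
$$

By (17), the terms in $\mathbb E\Delta_n^2$ that multiply $F(W_-)$ have total coefficient $\frac12+\frac{k-1}2-\frac k2=0$. They also drop out of the term in $Y$, because $v^\intercal(s-m_-)$ has mean zero under $\mu_-$. The difference of $\rho$ in (17), divided by $\tau$, converges boundedly to $w^\intercal K(t_1,s)/\alpha$. As $n\lambda/\alpha=\alpha$ and $n\lambda^2/\alpha=\beta^2$, this produces $\Gamma_1$ and $\Gamma_2$.

The remainder in (16) is multiplied by $n\lambda\mathbb E|\Delta_n|/\tau\le\kappa\alpha$. Since $\alpha\lambda^2\le\epsilon^4\delta$ by (8), $\sigma\asymp\epsilon\le1$, and $w$ is arbitrary, the bound on $\Gamma_3$ follows. □

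The next two lemmas concern $R$ alone and use only (7). For $k\ge1$ and $\varphi:\mathbb R\to\mathbb R$ define the symmetric tensor field

$$
T_k\varphi(u)=d\,\mathbb E\{x^{\otimes k}\varphi(x^\intercal u)\}.
$$

Thus $R=(|\Lambda|/\sqrt d)\,T_1\psi$. In these two lemmas the norm of a tensor is the Euclidean norm of its entries.

**Lemma B.4.** *For all $f\in\mathscr H$, $\int\|R\|^2f^2d\gamma\le C\int(f^2+\|\partial f\|^2)d\gamma$.*

*Proof.* Call a tensor field a *multiplier* if it satisfies the stated inequality in place of $R$. By approximation and Fatou's lemma it suffices to consider smooth, compactly supported $f$.

We first record three bounds. View a tensor $B$ of order $k$ and norm one as a linear map on $\mathbb R^d$. By (7), $\mathbb E\langle B,x^{\otimes k}\rangle^2\le\mathbb E\|Bx\|^2\le C/d$. So $\|\mathbb E\{x^{\otimes k}c(x)\}\|^2\le C\,\mathbb Ec(x)^2/d$ for any function $c$. Using (7) once more,

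$$
\|T_k\varphi(u)-T_k\varphi(u')\|\le C\operatorname{Lip}(\varphi)\|u-u'\|,\qquad\|T_{k+1}\varphi(u)\,w\|\le C\sup|\varphi|\,\|w\|,\tag{18}
$$

where the vector $w$ is contracted with one index. Next, $\|T_k\varphi(u)\|^2=d^2\,\mathbb E\{(x^\intercal x')^k\varphi(x^\intercal u)\varphi(x'^\intercal u)\}$. Hence (7) gives

$$
\sup_u\|T_k\varphi(u)\|\le C\sup|\varphi|\qquad\text{if }k\ge4.\tag{19}
$$

If the Hermite coefficients $c_l$ of $\varphi$ vanish for $l<j$, then (F4) and (7) give

$$
\int\|T_k\varphi\|^2d\gamma\le d^2\,\mathbb E|x^\intercal x'|^{k+j}\sum_lc_l^2\le C\sum_lc_l^2\qquad\text{if }k+j\ge4.\tag{20}
$$

We now prove a reduction. *If $\varphi=y\Phi-\Phi'$ for a Lipschitz $\Phi$ with $|\Phi|,|\Phi'|\le C$, and if $T_{k+1}\Phi$ and $T_{k+2}\Phi'$ are multipliers, then so is $T_k\varphi$.*

For a vector field $B$ let $\partial^*B=u^\intercal B-\operatorname{div}B$. If $B$ is Lipschitz with compact support then integration by parts and mollification give

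$$
\int(\partial^*B)^2d\gamma=\int\Big(\|B\|^2+\sum_{j,l}\partial_lB_j\,\partial_jB_l\Big)d\gamma.
$$

Let $\partial^*$ act on the last index of $A=T_{k+1}\Phi$. Since $\|x\|=1$ we have $\partial^*A=T_k\varphi$, and so $f\,T_k\varphi=\partial^*(fA)+A\,\partial f$. The tensor $\partial A=T_{k+2}\Phi'$ is symmetric. Therefore

$$
\int\|\partial^*(fA)\|^2d\gamma=\int\Big\{f^2\|A\|^2+\|A\,\partial f\|^2+2f\langle A,(\partial A)\partial f\rangle+f^2\|\partial A\|^2\Big\}d\gamma.
$$

By (18), both $\|A\,\partial f\|$ and $\|(\partial A)\partial f\|$ are at most $C\|\partial f\|$. Thus

$$
\int f^2\|T_k\varphi\|^2d\gamma\le C\int\big(\|\partial f\|^2+f^2\|A\|^2+f^2\|\partial A\|^2\big)d\gamma,
$$

which proves the reduction.

Apply (F3) to $\operatorname{sgn}$ and subtract $\sqrt{2/\varpi}$. This gives an even, bounded, Lipschitz function $\Psi$ with $\psi=y\Psi-\Psi'$. For standard normal $Z$ we have $\mathbb E\Psi(Z)=\mathbb EZ\psi(Z)=0$, so the Hermite expansion of $\Psi$ starts at degree two. By (18) and (20), $\|T_2\Psi\|$ is $C$–Lipschitz and has second moment at most $C$. Hence $\int\exp(\|T_2\Psi\|^2/C)d\gamma\le e$ by (F1). If $\gamma(f^2)=1$, the entropy inequality and (F1) yield

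$$
C^{-1}\int\|T_2\Psi\|^2f^2d\gamma\le1+\int f^2\log f^2d\gamma\le1+2\int\|\partial f\|^2d\gamma.
$$

So $T_2\Psi$ is a multiplier.

The function $\Psi'$ is bounded and odd. By (F3), $\Psi'=y\Phi-\Phi'$ with $|\Phi|,|\Phi'|\le C$. The fields $T_4\Phi$ and $T_5\Phi'$ are bounded by (19), so the reduction shows that $T_3\Psi'$ is a multiplier. A second use of the reduction shows that $T_1\psi$ is a multiplier. □

**Lemma B.5.** *(a) For unit vectors $w$, $\int(w^\intercal R)^2d\gamma\le C/\sqrt d$. (b) $\eta(T):=\sup_n\int_{\|R\|>T}\|R\|^2d\gamma\to0$ as $T\to\infty$.*

*Proof.* The Hermite expansion of $\psi$ starts at degree three. By (F4), Hölder's inequality, and (7),

$$
\int(w^\intercal R)^2d\gamma\le Cd^2\,\mathbb E\big(|x^\intercal w|\,|x'^\intercal w|\,|x^\intercal x'|^3\big)\le Cd^2(d^{-4})^{1/4}(d^{-2})^{3/4},
$$

which is (a). For (b), let $\psi_j$ be the expansion of $\psi$ truncated at degree $j$. By (20), $\int\|T_1(\psi-\psi_j)\|^2d\gamma\to0$ as $j\to\infty$, uniformly in $n$. For fixed $j$, $\|T_1\psi_j\|^2$ is a polynomial of degree at most $2j$ with bounded mean. By (F4) it has bounded second moment, so it is uniformly integrable. These two statements imply (b). □

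Given the data, let $t_1,\dots,t_5$ be independent draws from $\mu$. Expectations now include these draws. Let $u_{jl}=(t_j-t_l)/\sqrt2$, $u=u_{12}$, and $u'=u_{34}$. All $u_{jl}$ with $j\ne l$ have the same law.

**Lemma B.6.** *The unconditional density $p$ of $(u,u')$ is Lipschitz with compact support, and*

$$
\partial_up=p\,\{-u+\mathbb E(\Xi\mid u,u')\},\qquad\Xi=\epsilon^2\sum_{j\ne l}c_{jl}R(u_{jl})+\Xi_0,\tag{21}
$$

*where the $c_{jl}$ are numerical constants and $\mathbb E\|\Xi_0\|^2\le C\delta^2$.*

*Proof.* Take $k=4$ and $F\equiv1$ in B.3, so that $q$ is the density of $(t_1,\dots,t_4)$. By (9), replacing $\mu_-$ with $\mu$ changes the right hand side of (13) by at most $C\lambda(\|t_1\|+\beta^2)q$. Here $\lambda\beta^2\le\lambda\sqrt d\le\delta$. Using (12), B.1(a), B.2, and the symmetry of $q$, we get for $j\le4$

$$
\partial_{t_j}\log q=-t_j-\frac{\epsilon^2}2\,\mathbb E\Big\{\sum_{l\le4,\,l\ne j}J(u_{jl})-4J(u_{j5})\,\Big|\,t_1,\dots,t_4\Big\}+e_j,
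$$

with $\mathbb E\|e_j\|^2\le C\delta^2$. The linear part of $J$ contributes $M(4t_5-t_1-\dots-t_4)/\sqrt2$ to the expression in braces. This does not depend on $j$, so it cancels in $(\partial_{t_1}-\partial_{t_2})\log q$.

Change variables orthogonally to $u$, $u'$, $(t_1+t_2)/\sqrt2$, $(t_3+t_4)/\sqrt2$. Then $\partial_u=(\partial_{t_1}-\partial_{t_2})/\sqrt2$, and integrating out the last two variables gives (21). □

For any orthogonal projection matrix $P$, integration by parts in (21) gives

$$
\mathbb E\|Pu\|^2-\operatorname{rank}P=\mathbb E\{(P\Xi)^\intercal Pu\}.\tag{22}
$$

**Lemma B.7.** *If $c_0$ is small enough then (a) $\mathbb E\|R(u)\|^2\le C$, $\mathbb E\|\Xi\|^2\le C(\epsilon^4+\delta^2)$, and $\mathbb E(v^\intercal u)^2+\mathbb E\varsigma^2\le C$; (b) if moreover $d\to\infty$ then $\mathbb E\{w^\intercal R(u)\}^2\to0$ and $\mathbb E(w^\intercal\Xi)^2\to0$, uniformly in unit vectors $w$.*

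*Proof.* Let $f^2$, with $f\ge0$, be the density of $u$ with respect to $\gamma$. It is Lipschitz with compact support, and by (21) its gradient is $f^2\,\mathbb E(\Xi|u)$. For each $n$, $\mathbb E\|\Xi\|^2$ is finite, because $R$ is locally bounded. Approximating $f$ by $(f^2+r)^{1/2}$ with $r\downarrow0$ shows that $f\in\mathscr H$ and $\partial f=f\,\mathbb E(\Xi|u)/2$. By B.4 and (21),

$$
\mathbb E\|R(u)\|^2\le C(1+\mathbb E\|\Xi\|^2),\qquad\mathbb E\|\Xi\|^2\le C\epsilon^4\,\mathbb E\|R(u)\|^2+C\delta^2.
$$

Since $\epsilon^4\le c_0^6$, these inequalities give the first two claims in (a) for small $c_0$. Then (22) with $P=vv^\intercal$ bounds $\mathbb E(v^\intercal u)^2$, and (9) gives $\mathbb E\varsigma^2\le C\,\mathbb E(v^\intercal u)^2$.

For (b) we first show that $\|R(u)\|^2$ is asymptotically uniformly integrable. Let

$$
U(y)=\limsup_{n\to\infty}\ \sup\big\{\mathbb E\{\|R(u)\|^2Y(u)\}:0\le Y\le1,\ \mathbb EY(u)\le y\big\}.
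$$

This function is nondecreasing, and it is finite by (a). Let $N\ge2$. By (F1) and (a), $\int f^2\log f^2d\gamma\le C$. So the event $\mathscr E=\{f(u)>N\}$ has probability at most $y_N=C/\log N$. Applying the definition of $U$ to $Y=\mathbb P(\mathscr E|u_{jl})$ in (21) gives

$$
\limsup_{n\to\infty}\mathbb E(\|\Xi\|^2\mathbb 1_{\mathscr E})\le Cc_0^6\,U(y_N).\tag{23}
$$

Now use $f^2\le2\min(f,N)^2+2(f-N)_+^2$. For $Y$ as in the definition of $U(y)$ and any $T>0$,

$$
\int\|R\|^2Y\min(f,N)^2d\gamma\le T^2y+N^2\eta(T).
$$

By B.4 applied to $(f-N)_+$,

$$
\int\|R\|^2(f-N)_+^2d\gamma\le C\int_{f>N}(f^2+\|\partial f\|^2)d\gamma\le Cy_N+C\,\mathbb E(\|\Xi\|^2\mathbb 1_{\mathscr E}).
$$

Together with (23), these bounds give

$$
U(y)\le2T^2y+2N^2\eta(T)+Cy_N+Cc_0^6\,U(y_N).
$$

Let $y\downarrow0$, then $T\to\infty$ using B.5(b), and then $N\to\infty$. We obtain $U(0+)\le Cc_0^6U(0+)$. Hence $U(0+)=0$ for small $c_0$.

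For any $r>0$, B.5(a) gives $\mathbb P\{|w^\intercal R(u)|>r\}\le y_N+CN^2/(r^2\sqrt d)$. So $w^\intercal R(u)\to0$ in probability, uniformly in $w$. Since $U(0+)=0$, the convergence also holds in mean square. The claim for $\Xi$ follows from (21). □

From now on $c_0$ is as in B.7. Let $\Upsilon(u)=v^\intercal J(u)\,v^\intercal u$ and

$$
\bar\Upsilon=\iint\Upsilon\{(t-s)/\sqrt2\}\mu_-(t)\mu_-(s)\,dt\,ds.
$$

**Lemma B.8.** *Under the conditions of part (i) of theorem 1, $\mathbb E|\bar\Upsilon-v^\intercal Mv|\to0$.*

*Proof.* By B.7(a), $\mathbb E|\Upsilon(u)|\le C$. So by (9) we may replace $\mu_-$ with $\mu$ in $\bar\Upsilon$. Passing to subsequences, there are two cases.

If $d$ is constant and $\epsilon\to0$, let $P=I$ and $\varphi=\Upsilon$. If $d\to\infty$, let $P$ project on a plane that contains $v$ and $Mv$, and let $\varphi(u)=v^\intercal Mu\,v^\intercal u$. In the second case $\mathbb E|\Upsilon(u)-\varphi(u)|\to0$ by B.7 and the Cauchy–Schwarz inequality. In both cases $P$ has constant rank, $\varphi$ is a function of $Pu$, $|\varphi|\le C'(1+\|Pu\|^2)$ with $C'$ free of $n$, and $\gamma(\varphi)=v^\intercal Mv$. Also, $\mathbb E\|P\Xi\|^2\to0$ by B.7.

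By (21) and the symmetry between $u$ and $u'$, the Fisher information of $(Pu,Pu')$ relative to the standard normal law is at most $2\,\mathbb E\|P\Xi\|^2$. By (F1) and Pinsker's inequality, the total variation distance between these two laws tends to zero. By (22), $\mathbb E\|Pu\|^2\to\operatorname{rank}P$. So $\|Pu\|^2$ is uniformly integrable.

It therefore suffices to consider the bounded function $\varphi_T=\varphi\,\mathbb 1(\|Pu\|\le T)$ for fixed $T$. Since $u$ and $u'$ are independent given the data,

$$
\mathbb E\big[\mathbb E\{\varphi_T(u)|\xi_1,\dots,\xi_n\}-\gamma(\varphi_T)\big]^2=\mathbb E\big[\{\varphi_T(u)-\gamma(\varphi_T)\}\{\varphi_T(u')-\gamma(\varphi_T)\}\big].
$$

The right hand side tends to zero by the convergence in total variation. □

**Proof of part (i) of theorem 1.** Take $k=1$ in B.3 and integrate $v^\intercal\partial q$ over $\mathbb R^d$. The integral is zero, because $q$ is Lipschitz with compact support. We evaluate the terms of (13) up to errors of order

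$$
e_n=\epsilon\delta\{1+(\mathbb EW_-^2)^{1/2}\},
$$

using $|F(W_-)|\le1+|W_-|$, $\mathbb E\varsigma^2\le C$, and B.1(a) throughout.

The integral of $\Gamma_3$ is $O(e_n)$. In the first term of (13), the contribution of $\partial\log\chi$ is negligible, since $|W|$ is bounded by a power of $n$. The remaining factor $\alpha^{-1}(\partial\log\pi)(t/\alpha)$ is bounded by $C\delta$. So by (9), (15), and $\lambda/\sigma\le C\epsilon h$, replacing $F(W)\mu$ with $F(W_-)\mu_-$ in that term costs $O(e_n)$. Combined with the term in $\partial Q$ from $\Gamma_1$, it becomes

$$
\mathbb E\big[F(W_-)\,v^\intercal\{-m_-+\mu_-(D)\}\big]=-\sigma\,\mathbb E\{W_-F(W_-)\}+O(e_n),
$$

by B.2.

In the rest of $\Gamma_1$ and in $\Gamma_2$ we replace $\beta^2K(t,s)$ with $\epsilon^2J\{(t-s)/\sqrt2\}$. By (12) and the Cauchy–Schwarz inequality this costs $O(e_n)$. Since $J$ is odd, the rest of $\Gamma_1$ then integrates to zero. Symmetrizing in $t$ and $s$ shows that the term in $\Gamma_2$ becomes

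$$
\frac{\epsilon^2}{\sqrt8\,\sigma}\,\mathbb E\{F'(W_-)\bar\Upsilon\}=\sigma\,\mathbb E\Big\{F'(W_-)\frac{\bar\Upsilon}{v^\intercal Mv}\Big\}.
$$

Dividing by $\sigma\asymp\epsilon$ and applying B.8, we obtain

$$
\big|\mathbb E\{W_-F(W_-)\}-\mathbb EF'(W_-)\big|\le o(1)\{1+(\mathbb EW_-^2)^{1/2}\}.\tag{24}
$$

The choice $F(y)=y$ gives $\mathbb EW_-^2\to1$, so $W_-$ is tight. By (24), any subsequential limit $Z$ satisfies $\mathbb E\{ZF(Z)\}=\mathbb EF'(Z)$ for all smooth $F$ with compact support. This identity characterizes $N(0,1)$. Finally, $\mathbb E(W-W_-)^2\le C\lambda^2/\sigma^2\to0$ by (15), and $\mathbb E(W_n-W)^2\to0$ by B.1(b). □

## Appendix C. Part (ii) of theorem 1

Let $r=(d/n)^{1/3}$ and assume $d^{1/6}n^{1/3}\le\alpha\le\sqrt n$ and $d\le n/\log^6n$. Then $h\le r\le1/\log^2n$ and $\lambda\le1$.

Let $\mathscr N$ be a maximal $1/n$–separated subset of $\Theta$ that contains $0$. For $\theta\in\Theta$ let $\theta^*$ be a nearest point of $\mathscr N$. The use of a grid to avoid a logarithmic factor is similar to that in Mukherjee, Banerjee, and Ritov (2021).

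**Lemma C.1.** *The variable $Z=\sup_{\theta\in\Theta}\{S_n(\theta^*)-\|\theta\|^2/(4\kappa)\}$ satisfies $\mathbb EZ\le Cr^2$.*

*Proof.* We use lemma 2.2.10 of van der Vaart and Wellner (1996). If $N$ variables satisfy $\mathbb P(|X_i|>y)\le2\exp[-y^2/\{2(b_1+b_2y)\}]$ for all $y>0$, then $\max_i|X_i|$ has $\mathbb L^2$ norm at most $C\{\sqrt{b_1\log(1+N)}+b_2\log(1+N)\}$. By Bernstein's inequality and assumption D, the increment $S_n(\theta)-S_n(\theta')$ has such a tail with $b_1=C\|\theta-\theta'\|/n$ and $b_2=C/n$.

For $r\le y\le4\kappa$ let $Z_y$ be the maximum of $|S_n|$ over the points of $\mathscr N$ of length at most $y$. A maximal $2^{-j}y$–separated subset of these points has at most $e^{Cjd}$ elements for $j\ge1$. It contains all of them once $j\ge C\log n$. Chaining from $S_n(0)=0$ therefore gives

$$
(\mathbb EZ_y^2)^{1/2}\le C\sum_{1\le j\le C\log n}\big(\sqrt{2^{-j}y\,j\,r^3}+jr^3\big)\le C\sqrt{yr^3}.
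$$

Split $\Theta$ into the part with $\|\theta\|\le r$ and the shells $2^jr<\|\theta\|\le2^{j+1}r$ with $j\ge0$ and $2^jr\le\kappa$. Since $(a-c)_+\le a^2/(4c)$ for $c>0$,

$$
\mathbb EZ\le\mathbb EZ_{2r}+\sum_j\mathbb E\Big(Z_{2^{j+2}r}-\frac{4^jr^2}{4\kappa}\Big)_+\le Cr^2+C\sum_j\frac{2^jr^4}{4^jr^2}\le Cr^2.\qquad\square
$$

**Proof of part (ii) of theorem 1.** By Jensen's inequality under the quasi–posterior,

$$
\frac{\alpha^2\|\hat\theta\|^2}{2\kappa}\le\log\int\pi\exp\Big[\alpha^2\Big\{L_n(\theta)+\frac{\|\theta\|^2}{2\kappa}\Big\}\Big]d\theta-\log\int\pi\exp(\alpha^2L_n)\,d\theta.\tag{25}
$$

By Jensen's inequality again, the second logarithm has mean at least $\log\int\pi e^{\alpha^2Q}$. This is at least $\log\{\pi(0)\alpha^{-d}\}-Cd$ by the first bound in (10), whose proof needs only $h\to0$.

By assumption A, the expression in braces in (25) is at most $Z+S_n(\theta)-S_n(\theta^*)-\|\theta\|^2/(4\kappa)$. Since $\lambda\le1$ and $\|\theta-\theta^*\|\le1/n$, assumption D gives $\mathbb E\exp[\alpha^2\{S_n(\theta)-S_n(\theta^*)\}]\le C$. So, by assumption C, the first logarithm has mean at most $\alpha^2\mathbb EZ+\log\{\pi(0)\alpha^{-d}\}+Cd$. By C.1,

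$$
\mathbb E\|\hat\theta\|^2\le C(r^2+h^2)\le Cr^2.
$$

This bound also holds in the original parametrization. There, some coordinate vector $v$ satisfies $\operatorname{Var}(v^\intercal\hat\theta)\le Cr^2/d$. Since $v^\intercal\mathscr Vv\ge1/(C\sqrt d)$,

$$
\operatorname{Var}W_n\le Cd^{1/6}n^{1/3}/\alpha\le1/2
$$

when $C_0$ is large enough, whatever the nonrandom centering. Suppose that $W_n$ converged to $N(0,1)$. The difference of two independent copies of $W_n$ would then converge to $N(0,2)$ while having second moment at most one. This contradicts Fatou's lemma. □

## Appendix D. Part (iii) of theorem 1 and theorem 2

**Proof of part (iii) of theorem 1.** By B.1(b) and B.2, $\alpha\bar\theta-\mu_0(D)$ is negligible and $\|\mu_0(D)\|\le C\delta$. This gives the first claim.

Now let assumption G hold. For a unit vector $w$ let $A_w$ be the matrix obtained by contracting $\partial^3Q(0)$ with $w$. Under $\mu_0$ we have $\|t\|/\alpha\to0$ in probability and $\mu_0(\|t\|^4)\le Cd^2$. So a Taylor expansion of $D$ and assumptions C and G give, uniformly in $w$,

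$$
\alpha\,w^\intercal\mu_0(D)=w^\intercal\partial\log\pi(0)+\tfrac12\,\mu_0(t^\intercal A_wt)+o(d).
$$

Integration by parts, B.1(a), and B.2 give

$$
\mu_0(t^\intercal A_wt)=\operatorname{tr}A_w+\mu_0\{t^\intercal A_w(D+\partial\log\chi)\}=\operatorname{tr}A_w+O(\delta\sqrt d).
$$

Since $V=I$, we have $\operatorname{tr}A_w=-w^\intercal\partial\log\det(-\partial^2Q)(0)$. This proves (6). □

**Proof of theorem 2.** In both parts $\alpha$ is at least a constant times $\sqrt d\,n^{1/5}$. Hence $d/\alpha\to0$ and $\alpha^2/\log n\to\infty$. Also $\alpha=o(d^{1/6}n^{1/3})$, which in part (i) follows from $d=o(n^{2/5})$. So parts (i) and (iii) of theorem 1 apply.

Part (i) follows by substituting (6) in (5). The bound $\|b\|\le Cd$ follows from assumptions C and G.

In part (ii) we have $nh^5\to0$. Replacing $\bar\theta$ with $\theta_0$ therefore changes $W_n$ by at most $Ch^2\sqrt{nh}\to0$. The same conditions hold for the sample size $\lfloor n/k\rfloor$. So the $k$ contrasts, centered at $v^\intercal\theta_0$ and divided by a common scale, converge jointly to independent standard normal variables. The continuous mapping theorem gives the last claim. □

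## Appendix E. Theorem 3

Translate $\theta$ so that $g(\theta)=s\{\mathbb 1(\zeta\le z^\intercal\theta)-\mathbb 1(\zeta\le0)\}$. Constants now depend only on $\tilde\kappa$. We have

$$
Q(\theta)=\mathbb E\int_0^{z^\intercal\theta}f_1(r,z)dr,\qquad\partial^2Q(\theta)=\mathbb E\{zz^\intercal f_1'(z^\intercal\theta,z)\},\qquad\partial^3Q(\theta)=\mathbb E\{z^{\otimes3}f_1''(z^\intercal\theta,z)\}.
$$

By (b) and (d) both derivatives have operator norm at most $C$, which gives assumption B. By (a), $f_1(0,z)=0$, so $\partial Q(0)=0$. Hence (c) gives $Q(\theta)\le-\|\theta\|^2/C$ for $\|\theta\|\le1/C$. By (a), $Q$ is nonincreasing along rays from the origin and $\Theta$ is bounded, so assumption A follows. Assumption D holds because $\mathbb E|g(\theta)-g(\theta')|\le\tilde\kappa\,\mathbb E|z^\intercal(\theta-\theta')|$.

Let $\Lambda(B)=\mathbb E\{\|z\|f_2(0,z)\mathbb 1(z\ne0,\ z/\|z\|\in B)\}$, so that $\rho_0(u)=\mathbb E\{|z^\intercal u|f_2(0,z)\}$. We have $\rho(\theta,\theta')=\mathbb E\big|\int_{z^\intercal\theta'}^{z^\intercal\theta}f_2(r,z)dr\big|$. For almost all $u$, $\mathbb P(z^\intercal u=0,z\ne0)=0$. So for almost all $(\theta,\theta')$,

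$$
\partial_\theta\rho(\theta,\theta')-\partial\rho_0(\theta-\theta')=\mathbb E\big[z\operatorname{sgn}\{z^\intercal(\theta-\theta')\}\{f_2(z^\intercal\theta,z)-f_2(0,z)\}\big].
$$

The norm of this vector is at most $\tilde\kappa\sup_{\|v\|=1}\mathbb E(|z^\intercal v||z^\intercal\theta|)\le C\|\theta\|$. This is assumption E.

For a unit vector $v$, (c), Hölder's inequality, and (d) give

$$
1/\tilde\kappa\le\mathbb E\{(z^\intercal v)^2f_2(0,z)\}\le\rho_0(v)^{2/3}\big[\mathbb E\{(z^\intercal v)^4f_2(0,z)\}\big]^{1/3}\le C\rho_0(v)^{2/3}.
$$

Splitting according to whether $\|z\|^2\ge d/\tilde\kappa$, we also get

$$
\int(x^\intercal v)^4d\Lambda\le C\,\mathbb E\Big\{\frac{(z^\intercal v)^4}{\|z\|^3}\mathbb 1(z\ne0)\Big\}\le Cd^{-3/2}+C\sqrt d\;\mathbb P(\|z\|^2<d/\tilde\kappa)\le Cd^{-3/2}.
$$

So assumption F holds, and the formula for $\mathscr V$ follows from (3).

Finally, by Hölder's inequality and (d),

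$$
\|\partial^3Q(\theta)-\partial^3Q(0)\|\le C\big\{\mathbb E|f_1''(z^\intercal\theta,z)-f_1''(0,z)|^4\big\}^{1/4}.
$$

The function $f_1''$ is bounded and $\mathbb E|z^\intercal\theta|\le C\|\theta\|$. Under the additional continuity condition, the right hand side therefore tends to zero as $\theta\to0$, uniformly in $n$. This is assumption G. □
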